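# Optimal Symmetric Submodular Maximization over Matroid Bases via a Tight Correlation Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Mutual information and cut functions are symmetric and submodular. They are often maximized under constraints that force some elements to be chosen, such as group quotas or prescribed part sizes. The standard model for such a constraint is the set of bases of a matroid, where the best known approximation ratio has been $1/3$ since 2009 and the known barrier is $1/2$. We close this gap with a randomized $(1/2-\varepsilon)$-approximation that uses $O(nk\log(en/k)/\varepsilon^2)$ value queries on a matroid of rank $k$ with $n$ elements. The same method attains $O(\sqrt T)$ regret against half of the optimum in online learning over any convex set. Both results follow from a new inequality that relates the multilinear extension, the concave closure and the Shapley value of an arbitrary submodular function. It implies that the correlation gap of non-negative symmetric submodular functions is exactly $2$.

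## 1 Introduction

Many selection problems in machine learning score a set by its interaction with the elements left out. In sensor placement and experimental design, one observes variables $X_S$ so as to maximize the mutual information $I(X_S;X_{N\setminus S})$ [14]. In graph and hypergraph partitioning, the score is the weight of a cut. These objectives are submodular and *symmetric*: a set has the same value as its complement. They are not monotone, so adding an element can lower the score.

Most algorithms for non-monotone objectives depend on being free to discard harmful elements. That is, they need the feasible family to be *down-closed*. This fails when every region must receive a minimum number of sensors, or when all data points must be assigned to parts of given sizes. The basic constraint of this kind requires the solution to be a base of a matroid. Under it, general non-negative submodular functions admit no constant-factor approximation [22].

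Symmetric functions behave better. Lee et al. [15] showed that local search finds a base of value at least $1/3-\varepsilon$ times the optimum. Feldman [9] improved the ratio to $0.432$ for the special constraint $|S|=k$, and showed that no efficient algorithm exceeds $1/2$ there. To our knowledge, $1/3$ has remained the best guarantee for the bases of a general matroid.

A two-element example shows the difficulty. Take the cut function of a directed edge $u\to v$, and suppose that $u$ must be selected with probability $\delta\le 1/2$ and $v$ with probability $1-\delta$. A correlated choice cuts the edge with probability $\delta$, while independent choices cut it with probability $\delta^2$. The ratio of these values is the *correlation gap*, and here it is unbounded. The usual remedy is to lower the marginal probabilities, which a base constraint forbids. For an undirected edge, on the other hand, the ratio is at most $2$ for all marginals.

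We prove that the bound for an undirected edge holds for every non-negative symmetric submodular function. The proof gives an explicit ascent direction that is cheap to estimate. From it we obtain the optimal ratio $1/2-\varepsilon$ over the bases of any matroid, and an online algorithm for arbitrary convex sets.

Section 2 sets up the problems and Section 3 discusses earlier results. Section 4 states the inequality, the algorithms and their guarantees. Section 5 applies them to quotas, partitions and costs. The proofs are in the appendix.

## 2 Background and Problem Statement

**Symmetric submodular functions.** Let $N=\{1,\dots,n\}$ and $f:2^N\to\mathbb R$. Write $\partial_i f(S)=f(S\cup\{i\})-f(S\setminus\{i\})$.

**Definition 1.** The function $f$ is *submodular* if $\partial_i f(A)\ge\partial_i f(B)$ for all $i$ and all $A\subseteq B$. It is *symmetric* if $f(S)=f(N\setminus S)$ for all $S$.

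We use the standard value oracle model, in which an algorithm may query $f(S)$ for any $S\subseteq N$. Matroids are given by independence oracles. Inequalities between vectors are coordinatewise, $\mathbf 1$ is the all-ones vector, $\mathbf 1_S$ is the indicator vector of $S$, and $v(S)=\sum_{i\in S}v_i$.

**Continuous extensions.** For $x\in[0,1]^n$, let $R(x)$ contain each element $i$ independently with probability $x_i$. The *multilinear extension* of $f$ is $F(x)=\mathbb E f(R(x))$. Its partial derivatives are $\partial_iF(x)=\mathbb E\,\partial_i f(R(x))$. For submodular $f$, it follows that
$$x\le y\quad\Longrightarrow\quad \nabla F(x)\ge\nabla F(y).\tag{1}$$
For symmetric $f$ we have
$$\partial_i f(N\setminus S)=-\partial_i f(S),\qquad \nabla F(\mathbf 1-x)=-\nabla F(x).\tag{2}$$

The *concave closure* $f^+(x)$ is the largest value of $\mathbb E f(S)$ over all random sets $S$ with $\mathbb E\mathbf 1_S=x$. Thus $f^+\ge F$, and both agree with $f$ on indicator vectors. The *correlation gap* of a class of non-negative functions is the least $c$ such that $f^+(x)\le cF(x)$ for all $f$ in the class and all $x$.

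We also use the *Shapley value* of $f$, which by Owen's formula [18] is the vector
$$\phi=\int_0^1\nabla F(t\mathbf 1)\,dt .$$
It satisfies $\phi(N)=f(N)-f(\emptyset)$. If $f$ is symmetric, then (2) gives $\phi=0$.

**Constraints.** Throughout, $K\subseteq[0,1]^n$ is a non-empty compact convex set, not necessarily down-closed. A coordinate is *fixed* if it is identically $0$ or identically $1$ on $K$, and *free* otherwise.

For a non-empty family $\mathcal F\subseteq 2^N$, we take $K$ to be the convex hull of its indicator vectors. We call $\mathcal F$ *solvable* if linear functions can be maximized over it in polynomial time. The bases of a matroid form a solvable family, and $K$ is then the base polytope.

**Offline and online objectives.** Our main problem is the following, with $\mathcal F$ the bases of a matroid.

**Objective 1 (Offline).** Given a non-negative symmetric submodular function $f$, maximize $f(S)$ over $S\in\mathcal F$.

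We solve it through its online counterpart.

**Objective 2 (Online).** Non-negative symmetric submodular functions $f_1,\dots,f_T$ are fixed in advance. In round $t$ the learner chooses $x_t\in K$, earns $F_t(x_t)$, and then receives oracle access to $f_t$. Minimize the *$1/2$-regret*
$$\frac12\max_{y\in K}\sum_{t=1}^T f_t^+(y)-\mathbb E\sum_{t=1}^T F_t(x_t).$$

Since $f_t^+\ge F_t$, this benchmark is at least as strong as the customary one.

## 3 Related Work

We discuss only the work on submodular maximization that is closest to our results.

Feige et al. [8] show that a uniformly random set is a $1/2$-approximation for unconstrained symmetric functions, and that this is optimal. Their guarantee is the case $x=\frac12\mathbf 1$ of our correlation gap bound. Lee et al. [15] give the ratio $1/3-\varepsilon$ for matroid bases. Feldman [9] obtains $0.432$ for down-closed polytopes and for the constraint $|S|=k$. Wan et al. [23] give deterministic algorithms for several down-closed constraints. Neither of the last two works treats the bases of a general matroid.

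Without symmetry, Vondrák [22] rules out any constant ratio over matroid bases. Mualem and Feldman [17] show that the optimal ratio over general convex sets is $\frac14(1-\min_{x\in K}\|x\|_\infty)$, which can be zero. Even for independent sets of a matroid, no efficient algorithm exceeds $8/17$ [10]. Our ratio has no dependence on the position of $K$ in the cube.

Ageev and Sviridenko [1] obtain ratio $1/2$ for maximum cut problems with prescribed part sizes. They compare an explicit linear relaxation with a multilinear one, edge by edge. We extend this comparison to functions that are available only through an oracle, and we reuse their rounding along cycles in Section 5.

For monotone submodular functions the correlation gap is $e/(e-1)$ [2, 4], and Agrawal et al. [2] connect it to cost sharing. Rubinstein and Singla [20] observe that it is unbounded for non-monotone functions, and recover a constant when elements may be discarded. Chekuri and Livanos [5] bound it when the marginals stay away from $1$. Our bound allows all marginals and discards nothing.

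Averaging gradients along the segment from the origin to the current point is known from non-oblivious local search [11] and its continuous version [24]. The unweighted average is the Aumann–Shapley value [3]. We combine two such averages, taken from opposite corners of the cube, with weights that depend on the coordinate. The comparison behind Lemma 2 is similar in spirit to the monotonicity of weighted Shapley values in convex games [16]. The passage from a linear upper bound to an optimization or regret guarantee is standard [13, 19], as is the entropy-regularized learner that we use [21].

## 4 Two-Sided Gradient Algorithms

Our strategy is to find, for each point $x$, an affine function that lies above $f^+$ on the whole cube and takes the value $2F(x)$ at $x$. Evaluating it at $x$ bounds the correlation gap. Passing its slope to an algorithm for online linear optimization gives an approximation algorithm. The affine function does not depend on $K$, which is why no down-closedness is needed.

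Section 4.1 constructs the affine function. Section 4.2 estimates its slope and treats Objective 2. Section 4.3 deduces the result for Objective 1.

### 4.1 Bounding the Correlation Gap

In this subsection $f$ is any real-valued submodular function. We average its gradient over the two segments that join $x$ to the corners $0$ and $\mathbf 1$:
$$a(x)=\int_0^1\nabla F(\theta x)\,d\theta,\qquad b(x)=\int_0^1\nabla F\big(\theta x+(1-\theta)\mathbf 1\big)\,d\theta .$$

**Definition 2.** The *two-sided gradient* $g(x)$ and the *spread* $\Delta(x)$ are
$$g_i(x)=(1-x_i)\,a_i(x)+x_i\,b_i(x),\qquad \Delta(x)=\sum_{i}x_i(1-x_i)\big(a_i(x)-b_i(x)\big).$$

The average gradient on any segment from $x$ lies between $b(x)$ and $a(x)$. As a result, $g(x)$ is a supergradient of $F$ up to an error of $\Delta(x)$.

**Lemma 1.** For all $x,y\in[0,1]^n$,
$$F(y)\le F(x)+\langle g(x),y-x\rangle+\Delta(x).$$

The main step is to bound the spread. We do so by comparing the path $0\to x\to\mathbf 1$ with the diagonal of the cube, one level set of $x$ at a time.

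**Lemma 2.** For all $x\in[0,1]^n$,
$$\Delta(x)\le F(x)-f(\emptyset)-\langle\phi,x\rangle .$$

For example, the cut function of one undirected edge has $F(x)=x_1+x_2-2x_1x_2$. In this case $g_1(x)=g_2(x)=1-x_1-x_2$ and $F(x)-\Delta(x)=(x_1-x_2)^2$.

Together the two lemmas give our central inequality.

**Theorem 1.** For every submodular $f$ and all $x,y\in[0,1]^n$,
$$f^+(y)+f(\emptyset)+\langle\phi,x\rangle\;\le\;2F(x)+\langle g(x),y-x\rangle.\tag{3}$$
In particular, if $f$ is also non-negative and symmetric, then
$$f^+(y)\le 2F(x)+\langle g(x),y-x\rangle.\tag{4}$$
The correlation gap of non-negative symmetric submodular functions is exactly $2$.

Symmetry is used only to obtain $\phi=0$. Setting $y=x$ in (3) shows that $f^+\le2F$ for every non-negative submodular function whose Shapley value is non-negative.

### 4.2 Optimizing the Online Objective

Now let $f$ be non-negative, symmetric and submodular. Let $W>0$ be an upper bound on $f(\{i\})-f(\emptyset)$ over the free coordinates $i$.

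We estimate $g(x)$ as follows. Draw $R=R(x)$ and put $\bar R=N\setminus R$. Independently, draw a size uniformly from $\{0,\dots,n\}$, and then a uniformly random set $P\subseteq N$ of that size. For each free $i$, let
$$\hat a_i=\frac{\partial_if(R\cap P)+\partial_if(R\setminus P)}2,\qquad \hat c_i=\frac{\partial_if(\bar R\cap P)+\partial_if(\bar R\setminus P)}2,$$
$$\hat g_i=(1-x_i)\,\hat a_i-x_i\,\hat c_i.\tag{5}$$
For each fixed $i$, let $\hat g_i=0$. Computing $\hat g$ takes at most $4(n+1)$ value queries.

Pairing disjoint sets makes $\hat a_i$ and $\hat c_i$ non-negative. This lets us apply Lemma 2 a second time, now to control the second moment of the estimate.

**Lemma 3.** Let $x\in K$. For every free $i$ we have $\mathbb E\hat g_i=g_i(x)$ and $|\hat g_i|\le W$. Moreover,
$$\mathbb E\sum_i x_i(1-x_i)\,\hat g_i^2\le W F(x).$$

The weights $x_i(1-x_i)$ are the ones that arise when the regularizer is the binary entropy
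$$H(x)=\sum_i h(x_i),\qquad h(p)=-p\ln p-(1-p)\ln(1-p).$$
Let $D>0$ be an upper bound on $H$ over $K$. If $\sum_i x_i\le k$ on $K$, where $1\le k\le n$, then we may take $D=k\ln(en/k)$. This is because $h(p)\le p\ln(e/p)$, and the right side is concave and increasing on $[0,1]$.

> **Algorithm 1: Two-Sided Ascent (TSA)**
>
> **Input:** convex set $K$, horizon $T$, step size $\eta$.
>
> For $t=1,\dots,T$:
> 1. Choose $x_t\in K$ within $\ell_1$-distance $1/T$ of the maximizer over $K$ of $\;\eta\sum_{s<t}\langle\hat g_s,x\rangle+H(x)$.
> 2. Play $x_t$.
> 3. Compute $\hat g_t$ from $f_t$ and $x_t$ by (5), with fresh randomness.

**Theorem 2.** Let $0<\varepsilon\le1$, and let the bound $W$ hold for all of $f_1,\dots,f_T$. With $\eta=\varepsilon/W$, TSA satisfies, for every $y\in K$,
$$\sum_{t=1}^T f_t^+(y)\le(2+\varepsilon)\,\mathbb E\sum_{t=1}^TF_t(x_t)+W\Big(\frac D\varepsilon+2\Big).$$
If the functions take values in $[0,1]$ and $T\ge D$, then $\eta=\sqrt{D/T}$ gives $1/2$-regret at most $\sqrt{DT}+1$.

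### 4.3 Optimizing the Offline Objective

To convert fractional points into bases we use randomized pipage or swap rounding, whose guarantee does not require monotonicity.

**Theorem 3 ([4, 6, 22]).** There is a randomized polynomial-time procedure Round with the following property. Given a matroid and a point $x$ in its base polytope, and without querying $f$, it returns a base $B$ such that $\mathbb Ef(B)\ge F(x)$ for every submodular $f$.

> **Algorithm 2: Offline TSA**
>
> **Input:** function $f$, solvable family $\mathcal F$ of sets of size at most $k$, accuracy $\varepsilon$.
> 1. Let $W$ be the maximum of $f(\{i\})-f(\emptyset)$ over free $i$. If no coordinate is free or $W=0$, return any member of $\mathcal F$.
> 2. Set $D=k\ln(en/k)$, $\eta=\varepsilon/W$ and $T=\lceil 2(D/\varepsilon+2)/\varepsilon\rceil$.
> 3. Run TSA with $f_1=\dots=f_T=f$. Let $x$ be a uniformly random one of $x_1,\dots,x_T$.
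>
> **Output:** $x$, and also $\mathrm{Round}(x)$ if $\mathcal F$ is the set of bases of a matroid.

We can now state our main result.

**Theorem 4.** Let $f$ be non-negative, symmetric and submodular, let $0<\varepsilon<1/2$, and let $\mathcal F$ be a solvable family of sets of size at most $k$, where $1\le k\le n$. Algorithm 2 runs in time polynomial in the input size and $1/\varepsilon$, makes $O(nk\log(en/k)/\varepsilon^2)$ value queries, and returns $x\in K$ with
$$\mathbb EF(x)\ge\Big(\frac12-\varepsilon\Big)\max_{y\in K}f^+(y).$$
If $\mathcal F$ is the set of bases of a matroid, it returns a base $B$ with
$$\mathbb Ef(B)\ge\Big(\frac12-\varepsilon\Big)\max_{S\in\mathcal F}f(S).$$

This ratio is optimal, already for uniform matroids.

**Theorem 5 (Feldman [9, Theorem 1.4]).** Fix a rational $\rho\in(0,1)$ and a constant $\varepsilon>0$. Any $(1/2+\varepsilon)$-approximation algorithm for $\max\{f(S):|S|=\rho n\}$, over non-negative symmetric submodular $f$, makes exponentially many value queries.

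Since Round does not query the objective, it can also be applied in each round of TSA. For $[0,1]$-valued functions and $T\ge k\ln(en/k)$, the learner then plays actual bases and has $1/2$-regret at most $\sqrt{Tk\ln(en/k)}+1$.

## 5 Applications

We consider three settings: group quotas, partitions with prescribed sizes, and objectives that are not symmetric.

**Selection with quotas.** Suppose that $N$ is divided into groups $V_1,\dots,V_r$. We must choose $k$ elements, of which between $\ell_c$ and $u_c$ come from $V_c$. Such quotas are the standard model of fairness in subset selection [7].

**Corollary 1.** For any feasible quotas, non-negative symmetric submodular maximization has a randomized polynomial-time $(1/2-\varepsilon)$-approximation. In particular, this holds for mutual information.

**Partitions with prescribed sizes.** The next constraint is an intersection of two base constraints. It can still be rounded without loss.

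**Corollary 2.** Let $f_1,\dots,f_m$ be non-negative symmetric submodular functions on $N$, and let $n_1,\dots,n_m$ be positive integers with sum $n$. There is a randomized polynomial-time $(1/2-\varepsilon)$-approximation for maximizing $\sum_jf_j(S_j)$ over partitions $(S_1,\dots,S_m)$ of $N$ with $|S_j|=n_j$.

This extends the guarantee of [1] for graph cuts to all symmetric submodular functions. The ratio is optimal, because the case $m=2$, $f_1=f_2$ is the problem in Theorem 5.

**Costs and asymmetric objectives.** Inequality (3) also yields an algorithm when there is no symmetry or non-negativity.

**Corollary 3.** Let $f$ be submodular with $|\partial_if(S)|\le L$ for all $i$ and $S$, where $L>0$. Let $\mathcal F$ be solvable and $0<\varepsilon\le1$. In polynomial time, one can find a random $x\in K$ such that for all $y\in K$,
$$\mathbb EF(x)\ge\tfrac12\big(f^+(y)+f(\emptyset)+\langle\phi,y\rangle\big)-\varepsilon L .$$

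For instance, let $f(S)=f_0(S)+w(S)$, where $f_0$ is non-negative, symmetric and submodular, and $w\in\mathbb R^n$ has arbitrary signs. Then $\phi=w$. After rounding, we obtain a base of expected value at least $\frac12f_0(S)+w(S)-\varepsilon L$ for every base $S$. Additive costs and rewards therefore suffer no multiplicative loss.

## 6 Conclusions

The optimal ratio for symmetric submodular maximization over matroid bases is $1/2$, the same as with no constraint at all. The underlying reason is that independent sampling preserves half the value of any correlated distribution with the same marginals. The two-sided gradient turns this fact into offline and online algorithms. Our algorithms are randomized, and we leave open whether a deterministic algorithm can match their ratio.

## Appendix

When $x$ is clear from context, we write $a,b,g$ for $a(x),b(x),g(x)$.

### A.1 Proof of Lemma 1

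Let $u=\int_0^1\nabla F(\theta x+(1-\theta)y)\,d\theta$, so that $F(y)-F(x)=\langle u,y-x\rangle$. For every $\theta\in[0,1]$,
$$\theta x\;\le\;\theta x+(1-\theta)y\;\le\;\theta x+(1-\theta)\mathbf 1 .$$
Applying (1) and integrating gives $b\le u\le a$.

Write $y_i-x_i=y_i(1-x_i)-x_i(1-y_i)$. Both products are non-negative, so
$$\begin{aligned}
u_i(y_i-x_i)&\le a_i\,y_i(1-x_i)-b_i\,x_i(1-y_i)\\
&=g_iy_i-b_ix_i\\
&=g_i(y_i-x_i)+x_i(1-x_i)(a_i-b_i).
\end{aligned}$$
The last line uses $g_i-b_i=(1-x_i)(a_i-b_i)$. Summing over $i$ proves the lemma. ∎

### A.2 Proof of Lemma 2

Define $q_i=x_ia_i+(1-x_i)b_i$. Then $x_i(1-x_i)(a_i-b_i)=x_ia_i-x_iq_i$. Integrating $\nabla F$ from $0$ to $x$ gives $\langle a,x\rangle=F(x)-f(\emptyset)$. Hence
$$\Delta(x)=F(x)-f(\emptyset)-\langle q,x\rangle,$$
and we must show that $\langle q,x\rangle\ge\langle\phi,x\rangle$.

Let $U_\tau=\{i:x_i>\tau\}$. Every vector $v$ satisfies $\langle v,x\rangle=\int_0^1v(U_\tau)\,d\tau$. It therefore suffices to prove
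$$q(U_\tau)\ge\phi(U_\tau)\qquad\text{for all }\tau\in(0,1).\tag{6}$$

Fix $\tau$ and write $U=U_\tau$. Parametrize the piecewise linear path $0\to x\to\mathbf 1$ by
$$\gamma_i(t)=\begin{cases}\dfrac{t}{\tau}\,x_i,&0\le t\le\tau,\\[2mm] 1-\dfrac{1-t}{1-\tau}\,(1-x_i),&\tau\le t\le1.\end{cases}$$
Each $\gamma_i$ is non-decreasing in $t$. Substituting $\theta=t/\tau$ on the first piece and $\theta=(1-t)/(1-\tau)$ on the second gives
$$\int_0^1\partial_iF(\gamma(t))\,\gamma_i'(t)\,dt=x_ia_i+(1-x_i)b_i=q_i .$$

For fixed $t$, the value $\gamma_i(t)$ is non-decreasing in $x_i$, and it equals $t$ when $x_i=\tau$. Thus $\gamma_i(t)\ge t$ for $i\in U$, and $\gamma_i(t)\le t$ for $i\notin U$. Define a second path by
$$\mu_i(t)=\begin{cases}\gamma_i(t),&i\in U,\\ t,&i\notin U.\end{cases}$$
It also runs from $0$ to $\mathbf 1$, and it satisfies both $\mu(t)\ge\gamma(t)$ and $\mu(t)\ge t\mathbf 1$. Therefore
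$$\begin{aligned}
q(U)&\ge\sum_{i\in U}\int_0^1\partial_iF(\mu(t))\,\mu_i'(t)\,dt\\
&=f(N)-f(\emptyset)-\sum_{i\notin U}\int_0^1\partial_iF(\mu(t))\,dt\\
&\ge f(N)-f(\emptyset)-\phi(N\setminus U)\\
&=\phi(U).
\end{aligned}$$
The first line uses (1) with $\mu\ge\gamma$, together with $\mu_i'=\gamma_i'\ge0$ for $i\in U$. The second is the chain rule along $\mu$, where $\mu_i'=1$ for $i\notin U$. The third uses (1) with $\mu(t)\ge t\mathbf 1$. The fourth uses $\phi(N)=f(N)-f(\emptyset)$. This proves (6). ∎

### A.3 Proof of Theorem 1

Apply Lemma 1 with $y=\mathbf 1_S$, and bound $\Delta(x)$ by Lemma 2. For every $S\subseteq N$ this gives
$$f(S)+f(\emptyset)+\langle\phi,x\rangle\le2F(x)+\langle g(x),\mathbf 1_S-x\rangle .$$
Take the expectation over a random set $S$ with $\mathbb E\mathbf 1_S=y$ and $\mathbb Ef(S)=f^+(y)$. This proves (3).

For non-negative symmetric $f$ we have $f(\emptyset)\ge0$ and $\phi=0$, which gives (4). Setting $y=x$ gives $f^+(x)\le2F(x)$.

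For the matching lower bound, take the cut function of one undirected edge and $x=(\frac12,\frac12)$. Then $F(x)=\frac12$. Choosing exactly one endpoint uniformly at random shows that $f^+(x)=1$. ∎

### A.4 Proof of Lemma 3

**Mean.** We have $\int_0^1\theta^s(1-\theta)^{n-s}d\theta=1/\big((n+1)\binom ns\big)$. So $P$ has the law of $R(\theta\mathbf 1)$ with $\theta$ uniform on $[0,1]$.

Given $\theta$, the set $R\cap P$ has the law of $R(\theta x)$, and $R\setminus P$ has the law of $R((1-\theta)x)$. Hence $\mathbb E\hat a_i=a_i(x)$. In the same way, $\mathbb E\hat c_i=a_i(\mathbf 1-x)$. Since $\theta x+(1-\theta)\mathbf 1=\mathbf 1-\theta(\mathbf 1-x)$, equation (2) gives $a(\mathbf 1-x)=-b(x)$. Thus $\mathbb E\hat g_i=g_i(x)$ for every free $i$.

**Range.** By submodularity and (2), for every free $i$ and every $S$,
$$-W\le-\partial_if(\emptyset)=\partial_if(N)\le\partial_if(S)\le\partial_if(\emptyset)\le W.\tag{7}$$
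If $A$ and $B$ are disjoint, then $A\subseteq N\setminus B$, so
$$\partial_if(A)\ge\partial_if(N\setminus B)=-\partial_if(B).$$
It follows that $\hat a_i,\hat c_i\in[0,W]$. Consequently $|\hat g_i|\le\max(\hat a_i,\hat c_i)\le W$ and $\hat g_i^2\le W(\hat a_i+\hat c_i)$.

**Second moment.** Fixed coordinates have $x_i(1-x_i)=0$. Therefore
$$\mathbb E\sum_ix_i(1-x_i)\hat g_i^2\le W\sum_ix_i(1-x_i)(a_i-b_i)=W\Delta(x)\le WF(x).$$
The last step is Lemma 2, with $\phi=0$ and $f(\emptyset)\ge0$. ∎

### A.5 Proof of Theorem 2

We first prove the regret bound for linear functions in the form that we need. The argument is standard.

**Lemma 4.** Let $v_1,\dots,v_T\in[-G,G]^n$ vanish on the fixed coordinates, and let $0<\eta\le1/G$. Define $\Phi_t(x)=\eta\sum_{s\le t}\langle v_s,x\rangle+H(x)$. Let $z_t$ maximize $\Phi_{t-1}$ over $K$, and let $x_t\in K$ satisfy $\|x_t-z_t\|_1\le1/T$. Then for all $y\in K$,
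$$\sum_t\langle v_t,y-x_t\rangle\le\frac D\eta+\eta\sum_t\sum_ix_{t,i}(1-x_{t,i})\,v_{t,i}^2+2G .$$

*Proof.* Fixed coordinates contribute nothing, so we drop them. By convexity, $K$ then contains a point with all coordinates in $(0,1)$. The derivative of $\Phi_{t-1}$ towards this point is $+\infty$ at any point with a coordinate in $\{0,1\}$. Hence $z_t$ has all coordinates in $(0,1)$.

Let $\mathrm{kl}(\cdot\|\cdot)$ be the relative entropy of two Bernoulli distributions. For $x\in K$,
$$\begin{aligned}
\Phi_{t-1}(x)&=\Phi_{t-1}(z_t)+\langle\nabla\Phi_{t-1}(z_t),x-z_t\rangle-\sum_i\mathrm{kl}(x_i\|z_{t,i})\\
&\le\Phi_{t-1}(z_t)-\sum_i\mathrm{kl}(x_i\|z_{t,i}),
\end{aligned}\tag{8}$$
by first-order optimality of $z_t$.

Let $p\in(0,1)$ and $|s|\le1$, and let $Z$ be a Bernoulli variable with mean $p$. Then
$$\max_{p'\in[0,1]}\big[sp'-\mathrm{kl}(p'\|p)\big]=\ln\mathbb Ee^{sZ}=sp+\ln\mathbb Ee^{s(Z-p)}\le sp+p(1-p)s^2,$$
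because $e^r\le1+r+r^2$ for $|r|\le1$. Add $\eta\langle v_t,x\rangle$ to both sides of (8), and apply this bound in each coordinate. We obtain
$$\max_K\Phi_t\le\max_K\Phi_{t-1}+\eta\langle v_t,z_t\rangle+\eta^2\sum_iz_{t,i}(1-z_{t,i})v_{t,i}^2 .$$

Now sum over $t$. Since $\max_K\Phi_0\le D$ and $\max_K\Phi_T\ge\eta\sum_t\langle v_t,y\rangle$, this proves the claim with $z_t$ in place of $x_t$ and without the term $2G$.

The function $p(1-p)$ is $1$-Lipschitz on $[0,1]$. So replacing $z_t$ by $x_t$ costs at most $G/T+\eta G^2/T\le2G/T$ per round. ∎

To prove Theorem 2, let $g_t$ be the two-sided gradient of $f_t$ at $x_t$. The vector $y-x_t$ vanishes on the fixed coordinates. Conditioning on the history before round $t$, inequality (4) and Lemma 3 give
$$f_t^+(y)\le2\,\mathbb EF_t(x_t)+\mathbb E\langle g_t,y-x_t\rangle=2\,\mathbb EF_t(x_t)+\mathbb E\langle\hat g_t,y-x_t\rangle .$$

Lemma 4 holds for every realization of the algorithm's randomness, with $v_t=\hat g_t$ and $G=W$. Taking expectations and using the second moment bound of Lemma 3,
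$$\mathbb E\sum_t\langle\hat g_t,y-x_t\rangle\le\frac{WD}\varepsilon+\varepsilon\,\mathbb E\sum_tF_t(x_t)+2W .$$
These two displays prove the first claim.

For the second claim, take $W=1$ and $\varepsilon=\sqrt{D/T}$. Bound $\varepsilon\sum_tF_t(x_t)$ by $\varepsilon T$, and divide by $2$. ∎

### A.6 Proof of Theorem 4

Write $\mathrm{OPT}^+=\max_{y\in K}f^+(y)$, which is at least $\max_{S\in\mathcal F}f(S)$.

Suppose first that no coordinate is free or that $W=0$. By (7), $f$ is constant on the sets that agree with $K$ on the fixed coordinates. Then $f^+$ and $F$ equal this constant throughout $K$, and any output is optimal. From now on, assume $W>0$.

**Scale.** We claim that $W\le2\,\mathrm{OPT}^+$. Let $i$ be free. Some member of $\mathcal F$ contains $i$ and some member does not, so there is $y\in K$ with $y_i=\frac12$. For every $S$ with $i\notin S$, symmetry, submodularity and non-negativity give
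$$f(S\cup\{i\})+f(S)=f(S\cup\{i\})+f(N\setminus S)\ge f(\{i\})+f(N)\ge f(\{i\}).$$
Averaging over $S=R(y)\setminus\{i\}$ yields $2F(y)\ge f(\{i\})$. The claim follows because $F(y)\le\mathrm{OPT}^+$ and $f(\emptyset)\ge0$.

**Approximation ratio.** Divide the inequality of Theorem 2 by $T$. By the choice of $T$,
$$\mathrm{OPT}^+\le(2+\varepsilon)\,\mathbb EF(x)+\frac{\varepsilon W}2\le(2+\varepsilon)\,\mathbb EF(x)+\varepsilon\,\mathrm{OPT}^+ .$$
Thus
$$\mathbb EF(x)\ge\frac{1-\varepsilon}{2+\varepsilon}\,\mathrm{OPT}^+\ge\Big(\frac12-\varepsilon\Big)\mathrm{OPT}^+ .$$
For matroid bases, Theorem 3 gives $\mathbb Ef(B)\ge\mathbb EF(x)$.

**Queries.** Computing $W$ takes at most $n+1$ queries. Each of the $T=O(k\log(en/k)/\varepsilon^2)$ rounds takes at most $4(n+1)$. Rounding takes none.

**Running time.** The free coordinates can be found with $2n$ linear optimizations. It remains to implement step 1 of TSA.

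Let $M=(nT)^4$, and replace $h$ by its piecewise linear interpolation at the multiples of $1/M$. The interpolation is concave, so step 1 becomes a linear program over $K$ with $n$ extra variables and $nM$ extra constraints. By the equivalence of optimization and separation [12], this program can be solved exactly in polynomial time. Let $x_t$ be its solution.

Concavity and symmetry of $h$ give
$$|h(p)-h(p')|\le h(|p-p'|)\le2\sqrt{|p-p'|}.$$
So the interpolation lies below $h$ by at most $2/\sqrt M$. In the notation of Lemma 4, it follows that $\Phi_{t-1}(x_t)\ge\Phi_{t-1}(z_t)-2n/\sqrt M$. By (8) and Pinsker's inequality,
$$\frac2n\|x_t-z_t\|_1^2\le2\|x_t-z_t\|_2^2\le\frac{2n}{\sqrt M}.$$
Hence $\|x_t-z_t\|_1\le1/T$, as required. ∎

### A.7 Proof of Corollary 1

By Theorem 4, it suffices to check that the feasible sets satisfy the base exchange axiom. Let $A$ and $B$ be feasible, and let $i\in A\setminus B$ belong to group $V_c$.

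If $B\setminus A$ contains an element $j\in V_c$, then $(A\setminus\{i\})\cup\{j\}$ is feasible.

Otherwise $|A\cap V_c|>|B\cap V_c|\ge\ell_c$. Since $|A|=|B|$, another group $V_d$ has $|A\cap V_d|<|B\cap V_d|\le u_d$. Exchanging $i$ for any $j\in(B\setminus A)\cap V_d$ then preserves all quotas. ∎

### A.8 Proof of Corollary 2

On the ground set $N\times\{1,\dots,m\}$, define
$$f(X)=\sum_jf_j\big(\{i:(i,j)\in X\}\big).$$
This function is non-negative, symmetric and submodular. Its multilinear extension is $F(x)=\sum_jF_j(x_{\cdot j})$, where $x_{\cdot j}$ is column $j$ of the $n\times m$ matrix $x$.

The feasible partitions are the vertices of the transportation polytope
$$K=\Big\{x\ge0:\ \sum_jx_{ij}=1\text{ for all }i,\ \ \sum_ix_{ij}=n_j\text{ for all }j\Big\}.$$
They therefore form a solvable family. Theorem 4 gives $x\in K$ such that $\mathbb EF(x)$ is at least $\frac12-\varepsilon$ times the optimum.

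We round $x$ along cycles, as in [1]. View its fractional entries as the edges of a bipartite graph between rows and columns. All row and column sums are integers, so no vertex has degree one. If any entry is fractional, the graph therefore has a simple cycle.

Let $d$ be the matrix that is alternately $+1$ and $-1$ along this cycle and zero elsewhere. Its row and column sums vanish. Each non-zero column has the form $d_{\cdot j}=e_u-e_v$. The second derivative of $F_j$ in this direction is $-2\,\partial_u\partial_vF_j$, which is non-negative by (1). Hence $s\mapsto F(x+sd)$ is convex.

The values of $s$ for which $x+sd\in K$ form an interval with $0$ in its interior. Move to one of its two endpoints at random, with probabilities chosen so that $\mathbb Es=0$. By convexity, the expected value of $F$ does not decrease. Integral entries are unchanged, and at least one more entry becomes integral. After at most $nm$ steps we reach a feasible partition. ∎

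### A.9 Proof of Corollary 3

Adding $\langle\phi,y-x\rangle$ to both sides of (3) gives
$$f^+(y)+f(\emptyset)+\langle\phi,y\rangle\le2F(x)+\langle g(x)+\phi,\,y-x\rangle.\tag{9}$$

Draw $R$ and $P$ as in Section 4.2. Set $v_i=0$ on the fixed coordinates, and on the free coordinates set
$$v_i=(1-x_i)\,\partial_if(R\cap P)+x_i\,\partial_if(R\cup P)+\partial_if(P).$$
Given the parameter $\theta$ from Section A.4, the sets $R\cap P$, $R\cup P$ and $P$ have the laws of $R(\theta x)$, $R((1-\theta)x+\theta\mathbf 1)$ and $R(\theta\mathbf 1)$, respectively. Hence $\mathbb Ev_i=g_i(x)+\phi_i$ for every free $i$. Also $|v_i|\le2L$.

Run TSA with these estimates, using $T=\lceil16n^2/\varepsilon^2\rceil$ and $\eta=1/(2L\sqrt T)$. Step 1 is implemented as in Section A.6. Apply Lemma 4 with $G=2L$ and $D=n$, and use $x_i(1-x_i)\le\frac14$. This gives
$$\sum_t\langle v_t,y-x_t\rangle\le2nL\sqrt T+\tfrac12nL\sqrt T+4L\le8nL\sqrt T .$$

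Sum (9) over the iterates, take expectations, and divide by $2T$. A uniformly random iterate then satisfies the claimed bound with additive error at most $4nL/\sqrt T\le\varepsilon L$. ∎
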